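# Linear Inequalities Implied by L-convexity: Lower Bounds in Four Variables

Claude

*Autonomous unpublished manuscript*

A polyhedral convex function is L-convex if it is submodular and is linear in the direction of the all-one vector. We study the restrictions that these two axioms place on the values at finitely many rational points. For every fixed number $n\ge 4$ of variables, with numbers written in binary, it is EXPTIME-complete to decide whether a linear inequality holds for all L-convex functions. It is also EXPTIME-complete to decide whether given values extend to such a function. Both statements remain true when the number of points is bounded by an absolute constant. We further construct sets of boundedly many integer points in $[-d,d]^4$ on which $2^{\Omega(d)}$ inequalities are needed to describe L-convexity. The case of three variables is left open.

*Key Words:* discrete convex analysis, L-convex function, submodular function, valid inequality, computational complexity

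## 1. INTRODUCTION

Much of the use of a class of functions in optimization consists of deriving inequalities among a few function values from the axioms of the class. For convex functions, and for submodular functions of a fixed number of variables, all such inequalities can be recognized by a small linear program (Remark 2.4).

L-convexity combines these two properties. It was introduced on the integer lattice by Murota [9] and carried over to real variables by Murota and Shioura [10]. Let $V=\{0,1,\dots,n-1\}$. A polyhedral convex function $g:\mathbf R^V\to\mathbf R\cup\{+\infty\}$, not identically $+\infty$, is *L-convex* if it satisfies

**(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$,

**(LF2)** there is $r\in\mathbf R$ with $g(p+\lambda\mathbf 1)=g(p)+\lambda r$ for all $p,\lambda$.

Here $\wedge$ and $\vee$ are the componentwise minimum and maximum. We write $\mathcal L$ for the class of finite-valued polyhedral L-convex functions. Allowing the value $+\infty$, or using integer variables, does not change the problems below (Lemma 3.2).

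Several short consequences of the axioms are known. Examples are the inequality

$$g(p)+g(q)\ge g((p+\lambda\mathbf 1)\wedge q)+g(p\vee(q-\lambda\mathbf 1))$$

of [10, Lemma 4.28] and discrete midpoint convexity [5]. One may hope to complete this list. For a finite set $P\subseteq\mathbf Q^V$, put

$$C(P)=\{g|_P \mid g\in\mathcal L\}\subseteq\mathbf R^P.$$

A *linear form* $\sum_{p\in P}a_pg(p)$ is *valid* if it is nonnegative on $\mathcal L$. The cone $C(P)$ gives rise to two mutually dual problems, whose inputs are rational numbers written in binary.

**(VALID)** Decide whether a given linear form is valid.

**(EXTEND)** Given $P$ and $c\in\mathbf Q^P$, decide whether $c\in C(P)$.

The results of [10, Section 6] reduce both problems to linear programs of exponential size. The aim of this paper is to show that exponential growth cannot be avoided, even for four variables and a bounded number of points:

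- (VALID) and (EXTEND) are EXPTIME-complete. By the time hierarchy theorem, neither has a polynomial-time algorithm.
- For $P\subseteq\mathbf Z^4\cap[-d,d]^4$, the cone $C(P)$ can have $2^{\Omega(d)}$ facets. This is doubly exponential in the encoding length of $P$.
- There is a form on such a set that is not valid but is violated only by functions with $\Omega(d)$ linear pieces.

The closest earlier work concerns submodular set functions. Seshadhri and Vondrák [11] constructed minimally non-extendable partial functions whose size is exponential in the dimension. Bhaskar and Kumar [2] showed that the extension problem is solvable in polynomial time for convex functions, and for submodular set functions when the number of points is constant. We know of no earlier hardness result for L-convex functions.

The organization of this paper is as follows. Section 2 presents three elementary valid forms, and Section 3 derives the upper bounds. Section 4 contains the main construction, which represents systems of linear recurrence inequalities by L-convex functions of four variables. The lower bounds are deduced in Section 5.

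## 2. EXAMPLES OF VALID INEQUALITIES

For $\psi:\mathbf Z\to\mathbf R$ we write $\psi''(t)=\psi(t+1)-2\psi(t)+\psi(t-1)$. In the following examples $n=4$ and $g\in\mathcal L$. A point of $\mathbf Z^4$ is written as $(p_0,q)$ with $q=(q_1,q_2,q_3)$.

**EXAMPLE 2.1** (segments). Let $\psi$ be the restriction of $g$ to equally spaced points of a line. Then $\psi''\ge0$. The sum of $\psi''$ over an interval of any length telescopes to a valid form with at most four terms. ∎

**EXAMPLE 2.2** (rectangles). Put $\gamma_q(t)=g(-t,q)$, and fix a positive integer $W$. Let $q\le q'$ and $t<t'$. Applying (LF1) to $(-t,q)$ and $(-t',q')$ shows that $\gamma_{q'}-\gamma_q$ is nondecreasing. Its increase over $[-3W,3W]$ is therefore a valid four-term form $\rho(q,q')$, and

$$|\gamma_{q'}''(t)-\gamma_q''(t)|\le\rho(q,q')\qquad(|t|<3W).\tag{1}$$
∎

**EXAMPLE 2.3** (boxes). Fix a positive integer $L$. For $v=1,2,3$, let $\psi_v(t)=g(0,q)$, where $q_v=t$ and the other two components of $q$ equal $-L$. Put

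$$\delta(q)=\psi_1(q_1)+\psi_2(q_2)+\psi_3(q_3)-2g(0,-L\mathbf 1)-g(0,q).$$

By (LF1), $\delta$ is nondecreasing on $[-L,L]^3$, and $\delta(-L\mathbf 1)=0$. Hence $S_0=\delta(L\mathbf 1)$ is a valid five-term form, and

$$0\le\delta(q)\le S_0\qquad(q\in[-L,L]^3).\tag{2}$$
∎

**REMARK 2.4.** Values on $P$ extend to a convex function if and only if a subgradient can be assigned to each point of $P$. This is a linear program of polynomial size. Equivalently, Jensen's inequality must hold whenever a point of $P$ lies in the convex hull of an affinely independent subset of $P$.

Values on $P$ extend to a submodular function if and only if they extend to one on the product of the $n$ coordinate projections of $P$, since $\mathbf R^V$ retracts onto this product by coordinatewise monotone rounding. The product has at most $|P|^n$ points.

In both cases, the number of inequalities needed is bounded in terms of $n$ and $|P|$ alone. ∎

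## 3. RELATIONSHIP WITH FUNCTIONS OVER THE INTEGER LATTICE

A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, not identically $+\infty$, is *discrete L-convex* if (LF1) and (LF2) hold for integral $p,q,\lambda$. We use the following known results.

**THEOREM 3.1** ([10, Theorems 6.7 (2), 6.10 and 4.35 (4)]).

(i) *Let $g$ be discrete L-convex, with $\{p\in\operatorname{dom}g\mid p_0=0\}$ bounded. Then the convex closure of $g$ is polyhedral L-convex and agrees with $g$ on $\mathbf Z^V$.*

(ii) *Let $g$ be polyhedral L-convex and $H>0$. Then $p\mapsto\inf_q\{g(q)+H\|p-q\|_1\}$ is polyhedral L-convex, provided that it is finite at some point.*

**LEMMA 3.2.** *Let $P\subseteq\mathbf Z^V\cap[-d,d]^V$ be nonempty, and put $D=\{p\in\mathbf Z^V\mid |p_u-p_v|\le2d\ (u,v\in V)\}$. For $c\in\mathbf R^P$ the following are equivalent:*

(a) *$c\in C(P)$;*

(b) *$c$ extends to a discrete L-convex function with effective domain $D$;*

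(c) *$c$ extends to a discrete L-convex function;*

(d) *$c$ extends to a polyhedral L-convex function, possibly taking the value $+\infty$.*

*Proof.* The set $D$ contains $P$ and is closed under $\wedge$, $\vee$ and translation by $\pm\mathbf 1$. Restriction to $D$ gives (a) ⇒ (b), and (b) ⇒ (c) is trivial. For (c) ⇒ (d), restrict to $D$ and apply Theorem 3.1 (i).

For (d) ⇒ (a), choose a subgradient at each point of $P$, and let $H$ exceed their $\ell_\infty$-norms. The function in Theorem 3.1 (ii) is then finite everywhere and has the same values on $P$. ∎

**THEOREM 3.3.** *(VALID) and (EXTEND) belong to EXPTIME, even when $n$ is part of the input. For $P\subseteq\mathbf Z^V\cap[-d,d]^V$, the cone $C(P)$ is polyhedral and has at most $2^{(d+2)^{O(n)}}$ faces.*

*Proof.* Scaling all variables by a common positive factor preserves $\mathcal L$. We may therefore assume that $P$ is integral, with $d$ at most exponential in the input size.

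A function as in Lemma 3.2 (b) is determined by $r$ and its values on $\{p\in D\mid p_0=0\}$. It suffices to impose (LF1) for $p,q\in D$ with $p_0=0$ and $|q_0|\le4d$, because $p$ and $q$ are comparable for larger $|q_0|$. Thus $C(P)$ is a linear image of a cone given by $(d+2)^{O(n)}$ explicit inequalities in $(d+2)^{O(n)}$ unknowns. Both assertions follow. ∎

## 4. REPRESENTATION OF SHIFT SYSTEMS

Throughout this section $n=4$, and intervals are intervals of integers.

### 4.1. Definitions and the Representation Theorem

A *shift system* has finitely many unknown nonnegative sequences $z_0,z_1,\dots$, where $z_0(t)=0$ for $t\ne0$. It has finitely many constraints of the form

$$\sum_{(i,a)\in\Lambda}z_i(t+a)\ \le\ \sum_{(i,a)\in\Lambda'}z_i(t+a)\qquad(t\in J).\tag{3}$$

Here $J$ is a nonempty finite interval, and $\Lambda,\Lambda'$ are finite lists, possibly empty and possibly with repetitions.

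The *length* of the system is the total number of sequences, constraints and list entries. Its *width* $w\ge1$ is a bound on the absolute values of the integer shifts $a$ and of the endpoints of the intervals $J$. Only the *entries* $z_i(t)$ with $|t|\le2w$ occur in (3), and we identify $z$ with the vector of these entries. A nonnegative $z$ is an *$\varepsilon$-solution* if no inequality in (3) is violated by more than $\varepsilon$.

**THEOREM 4.1.** *For each $\ell$ there is an integer $\kappa$ with the following property. Given a shift system of length at most $\ell$ and width $w$, there are a linear form $S(g)$ with at most $\kappa$ terms and, for each entry, a linear form $z_i^g(t)$ with at most three terms. These forms have integer coefficients, use only points of $\mathbf Z^4\cap[-\kappa w,\kappa w]^4$, and are each computable in time polynomial in $\log(w+1)$. They satisfy the following.*

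(i) *For every $g\in\mathcal L$, we have $S(g)\ge0$, and $z^g$ is a $\kappa S(g)$-solution.*

(ii) *For every solution $z$ there is $g\in\mathcal L$ with $S(g)=0$ and $z^g=z$.*

(iii) *Let $P$ be the set of points occurring in $S$ and in $z_0^g(0)$. A vector $c\in\mathbf Q^P$ can be computed from the system, within the same time bound, with the following property. Whenever $z_0(0)=1$ and all entries of $z$ are at most $1$, the function in* (ii) *can be chosen with $g|_P=c$.*

The proof is given in Sections 4.2–4.4. The unknowns are stored as second differences of $g$ along two edges of a box. Example 2.3 adds these second differences along diagonal segments of the box. Example 2.2 compares two such segments by a detour outside the box. The main task is to show that all the detours can coexist in one L-convex function.

### 4.2. A Normal Form

A *normal system* has nonnegative unknown sequences $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$. Each of them vanishes outside its own prescribed, possibly empty, subinterval of $[-W,W]$. The constraints are equations

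$$\alpha_k(t)=\alpha_i(t+a)+\beta_j(t)\qquad(t\in\mathbf Z),\tag{4}$$

where $i\ne k$, $|a|\le W$, and no pair $(i,j)$ occurs in two equations.

The *mass* and *moment* of a sequence $\alpha$ are $\sum_t\alpha(t)$ and $\sum_t t\alpha(t)$. Suppose that $\alpha\ge0$ is supported in $[s,s']$, where $s<s'$, and has mass at most $\mu$. By increasing $\alpha(s)$ and $\alpha(s')$, we can make its mass $2\mu$ and its moment $\mu(s+s')$. Indeed, $\alpha$ has the same mass and moment as a nonnegative sequence supported on $\{s,s'\}$ with both values at most $\mu$. We call this operation *padding*.

**LEMMA 4.2.** *A shift system of length at most $\ell$ and width $w$ can be converted to a normal system with $W=4w$ and $O(\ell)$ unknowns and equations. The $z_i$ are among the $\alpha$'s, and $z_0$ has interval $\{0\}$. Moreover:*

(i) *If all equations (4) hold up to $\varepsilon$, then $z$ is an $O(\ell\varepsilon)$-solution.*

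(ii) *Every solution $z$ with entries at most $1$ extends to a solution of (4) in which all masses are at most $M=50\ell w$. The masses and moments are explicitly computable from the system and $z_0(0)$.*

*Proof.* Give $z_i$ $(i\ge1)$ the interval $[-3w,3w]$. Both sides of (3) then vanish outside $[-W,W]$. To the left side add a new unknown on $[-W,W]$. To the right side add two new unknowns, one on each of the two intervals forming $[-W,W]\setminus J$. Replace (3) by the equality of the two enlarged sides for all $t$. All unknowns introduced so far are $\alpha$'s.

Let $o$ be a further $\alpha$ with empty interval. For a side $\sum_{l=1}^h\alpha_{i_l}(t+a_l)$, introduce a new $\beta^0$ with empty interval and new unknowns $\alpha^l,\beta^l$ on $[-W,W]$, subject to

$$\alpha^l(t)=\alpha_{i_l}(t+a_l)+\beta^{l-1}(t)\quad(1\le l\le h),\qquad \alpha^l(t)=o(t)+\beta^l(t)\quad(1\le l<h).$$

Use the same unknown for the last partial sums of the two sides of a constraint. Add unknowns with empty intervals to make the numbers of $\alpha$'s and $\beta$'s equal. The result is a normal system, and (i) follows by adding the errors along the two chains of partial sums.

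For (ii), pad each $z_i$ $(i\ge1)$ at $\pm3w$ to mass $10w$. This does not affect (3). Set the two new unknowns on the right of a constraint equal to its original left side on their intervals, and pad each of them to mass $20\ell w$. The new unknown on the left is now determined by the equality and is nonnegative. The partial sums are determined as well.

The masses and moments of these remaining unknowns are fixed linear combinations of those already prescribed and of $z_0(0)$. Each enlarged side has mass at most $50\ell w$. ∎

### 4.3. The Linear Forms

We work with the normal system of Lemma 4.2. Put

$$K=10W,\qquad I=2m^2+m,\qquad L=(I+1)K,$$

and use the notation of Examples 2.2 and 2.3 with these $W$ and $L$. Define

$$\alpha_i^g(t)=\psi_1''(iK+t),\qquad\beta_j^g(t)=\psi_2''(2mjK+t)\tag{5}$$

for $t$ in the interval of the respective unknown, and let these values be zero for other $t$. In particular, this defines $z^g$.

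Call a second difference $\psi_v''(s)$, with $v\in\{1,2,3\}$ and $|s|<L$, *free* if it occurs in (5), or if $v\le2$ and $s=iK+5W$ with $0\le i\le I$. Let $S_1$ be the sum of those that are not free. By Example 2.1, $S_1$ is a valid form with $O(m^2)$ terms.

The *level* of equation (4) is $i+2mj$. Distinct equations have distinct levels. Number the equations $e=1,\dots,E$ so that their levels satisfy $h_1<\dots<h_E$. To equation $e$, written as in (4), attach the two points

$$u_e=(iK+a,\ 2mjK),\qquad v_e=(kK,\ (2mj+i-k)K)$$

of $\mathbf Z^2$. The two components of $u_e-v_e$ are nonzero and have opposite signs. Also, $2mj+i-k$ is not a multiple of $2m$. Consider the following five points of $\mathbf Z^3$:

$$(u_e,0)\ \le\ (u_e,10eL)\ \ge\ (u_e\wedge v_e,10eL)\ \le\ (v_e,10eL)\ \ge\ (v_e,0).\tag{6}$$

Let $S_2$ be the sum of the forms $\rho$ over the four consecutive pairs in (6) and over all $e$. We define

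$$S=S_0+S_1+S_2.$$

The assertions of Theorem 4.1 on size and computability are immediate.

*Proof of Theorem 4.1* (i). The form $S$ is valid, and the values (5) are nonnegative. All our forms vanish on linear functions, so we may subtract $rp_0$ from $g$ and assume $r=0$.

For $u\in\{u_e,v_e\}$ we then have $\gamma_{(u,0)}(t)=g(0,u+t\mathbf 1,t)$. The point $(u+t\mathbf 1,t)$ lies in $[-L,L]^3$ when $|t|\le3W$. Writing $u=(s_1,s_2)$, we obtain from (2)

$$\bigl|\gamma_{(u,0)}''(t)-\psi_1''(s_1+t)-\psi_2''(s_2+t)-\psi_3''(t)\bigr|\le2S_0\qquad(|t|<3W).$$

By (1) applied along (6), the numbers $\gamma''_{(u_e,0)}(t)$ and $\gamma''_{(v_e,0)}(t)$ differ by at most $S_2$. Hence, for $|t|<3W$,

$$\bigl|\psi_1''(iK+a+t)+\psi_2''(2mjK+t)-\psi_1''(kK+t)-\psi_2''((2mj+i-k)K+t)\bigr|\le4S_0+S_2 .$$

These four second differences exceed $\alpha_i^g(t+a)$, $\beta_j^g(t)$, $\alpha_k^g(t)$ and $0$, respectively, by amounts in $[0,S_1]$. Thus (4) holds up to $4S$ for $|t|<3W$. For other $t$ all its terms vanish. Lemma 4.2 (i) completes the proof. ∎

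### 4.4. Construction of the Function

Let $z$ be a solution. After scaling, we may assume that its entries are at most $1$. Extend it as in Lemma 4.2 (ii).

Define $A,B:\mathbf Z\to\mathbf R_+$ as follows. Put $A(iK+t)=\alpha_i(t)$ and $B(2mjK+t)=\beta_j(t)$ for $|t|\le W$. For each $i=0,\dots,I$, choose the values at $iK+5W$ so that both $A$ and $B$ have total mass $M$ on $[iK-W,iK+5W]$. All other values are zero. Put

$$T(s_1,s_2)=\sum_{s<s_1}A(s)+\sum_{s<s_2}B(s).$$

For equation $e$, written as in (4), put $\nu_e(t)=h_eM+\sum_{s<t}\alpha_k(s)$. Equation (4) gives

$$T(u_e+t\mathbf 1)=T(v_e+t\mathbf 1)=\nu_e(t)\qquad(|t|\le3W).\tag{7}$$

Define $N_0=T$. For $e\ge1$, with $(b_1,b_2)=u_e\wedge v_e$, define

$$N_e(s_1,s_2)=\max\bigl\{T(s_1,s_2),\ \nu_e(\min\{s_1-b_1,\ s_2-b_2\})\bigr\}.$$

Finally, let $e(s_3)$ be the number of $e\in\{1,\dots,E\}$ with $s_3\ge(10e-5)L$, and put

$$N(s_1,s_2,s_3)=N_{e(s_3)}(s_1,s_2),\qquad N^*=2(I+1)M.$$

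**LEMMA 4.3.** *The function $N$ is nondecreasing in each variable and takes values in $[0,N^*]$. It is unchanged when $s_1$ or $s_2$ is replaced by the nearest point of $[-L,L]$. For each of the five points $q$ in (6),*

$$N(q+t\mathbf 1)=\nu_e(t)\qquad(|t|\le3W).\tag{8}$$

*Proof.* Each $N_e$ is nondecreasing. All values of $\nu_e$ lie in $[h_eM,(h_e+1)M]$, and $h_e+1\le h_{e+1}$. Therefore $N_0\le N_1\le\dots\le N_E$. The bound $N^*$ and the statement about $[-L,L]$ follow from the positions of the supports.

For $|t|\le3W$ we have $e(t)=0$ and $e(10eL+t)=e$. For the first and last points in (6), equation (8) is (7).

Now let $u=(s_1,s_2)$ be one of $u_e$, $v_e$, $u_e\wedge v_e$. Since $u_e$ and $v_e$ are incomparable, $\min\{s_1-b_1,s_2-b_2\}=0$. Moreover, $T(u+t\mathbf 1)\le\nu_e(t)$ by (7) and monotonicity. Hence $N_e(u+t\mathbf 1)=\nu_e(t)$. ∎

We next obtain an L-convex function by summing a submodular function along the direction $\mathbf 1$, in the manner of the Lovász extension [7]. For $v=1,2$, let $x_v$ be $L+1$ plus the point of $[-L,L]$ nearest to $s_v$. Thus $1\le x_v\le X$, where $X=2L+1$. Let $x_3+4L$ be the point of $[4L,10(E+1)L]$ nearest to $s_3$. Put

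$$\Theta(s_1,s_2,s_3)=x_3(X^2-x_1x_2),$$

$$g_1(p_0,q)=\sum_{\lambda\ge p_0}N(q-\lambda\mathbf 1),\qquad g_2(q)=\sum_{\lambda\in\mathbf Z}\Theta(q-\lambda\mathbf 1).$$

Both sums run over integers and have finitely many nonzero terms.

**LEMMA 4.4.** *The function $g=g_1+N^*g_2$ on $\mathbf Z^4$ is discrete L-convex, and it satisfies $S(g)=0$ and $z^g=z$.*

*Proof.* We have $g(p)=\sum_\lambda\Phi(p-\lambda\mathbf 1)$, where

$$\Phi(s_0,s_1,s_2,s_3)=[s_0\le0]\,N(s_1,s_2,s_3)+N^*\Theta(s_1,s_2,s_3)$$

and the bracket denotes an indicator. Thus (LF2) holds with $r=0$.

For (LF1), it suffices to show that all mixed forward differences $\Delta_u\Delta_v\Phi$ with $u\ne v$ are nonpositive (see [12]). Those of $\Theta$ are nonpositive, and those of $N$ are at most $N^*$. There are three cases.

- For $u=0$, we have $\Delta_0\Delta_v\Phi=-[s_0=0]\,\Delta_vN\le0$.
- Suppose $\Delta_1\Delta_2N\ne0$. Since $T$ is separable, $e(s_3)\ge1$. Also $-L\le s_1,s_2<L$. Hence $\Delta_1\Delta_2\Theta=-x_3\le-1$.
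- Suppose $\Delta_v\Delta_3N\ne0$ with $v\in\{1,2\}$. Then $e(s_3+1)>e(s_3)$ and $-L\le s_v<L$. Both $x_3$ and $x_v$ increase by one, so $\Delta_v\Delta_3\Theta=-x_{3-v}\le-1$.

Therefore $g$ is discrete L-convex.

Let $q\in[-L,L]^3$. If $q_3-\lambda>4L$, then $q_1-\lambda$ and $q_2-\lambda$ exceed $L$. Hence $g_2(q)=0$. Also $e(q_3-\lambda)=0$ for $\lambda\ge0$. Writing $a^+=\max\{a,0\}$, we obtain

$$g(0,q)=\sum_s(q_1-s)^+A(s)+\sum_s(q_2-s)^+B(s).\tag{9}$$

It follows that $S_0=0$, $\psi_1''=A$, $\psi_2''=B$ and $\psi_3''=0$ on $(-L,L)$. Thus $S_1=0$ and $z^g=z$.

Finally, $\gamma_q(t)-\gamma_q(t-1)=N(q+t\mathbf 1)$ for every $q$. Hence $S_2=0$ by (8). ∎

*Proof of Theorem 4.1* (ii) *and* (iii). Assertion (ii) follows from Lemma 4.4 and Lemma 3.2, applied to all points occurring in $S$ and $z^g$.

For (iii), suppose that $z_0(0)=1$. The masses and moments of all unknowns are then known. They determine the value (9) whenever neither $q_1$ nor $q_2$ lies strictly inside the interval of positions occupied by an unknown. This covers the points occurring in $S_0$, in the telescoped form $S_1$, and in $z_0^g(0)$. It also gives $\gamma_q(\pm3W)$ for the first and last points $q$ in (6). Since $S_2=0$, the difference $\gamma_q(3W)-\gamma_q(-3W)$ is known for all five points.

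It remains to fix one constant for each of the three middle points $q$ in (6). For such a point, put $b_q=g_1(3W,q)$. The terms with $\lambda\ge10EL$ vanish, so

$$0\le b_q\le H,\qquad\text{where } H=10ELN^*.$$

The classes $q+\mathbf Z\mathbf 1$ of these $3E$ points are distinct and do not meet $[-L,L]^3$. Let $b:\mathbf Z^3\to\mathbf R$ equal $b_q$ on $q+\mathbf Z\mathbf 1$ and zero elsewhere.

Every mixed difference of $-b$ is at most $2H$. It can be nonzero only on a unit square meeting one of these classes. On such a square the mixed difference of $g_2$ is at most $-1$, because $x_1,x_2,x_3$ are all positive and strictly increasing near $q$. Hence $2Hg_2-b$ is submodular. It is also invariant under translation by $\mathbf 1$, independent of $p_0$, and zero on $[-L,L]^3$.

Consequently, adding $2Hg_2-b$ to $g$ preserves the conclusions of Lemma 4.4 and all the values and differences already determined. For the new function,

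$$\gamma_q(-3W)=(N^*+2H)\,g_2(q)$$

at each middle point $q$. This number does not depend on $z$. It is computable in polynomial time, since $\lambda\mapsto\Theta(q-\lambda\mathbf 1)$ consists of boundedly many polynomial pieces of degree at most three.

These formulas define $c$ from the system alone. Lemma 3.2 again provides a member of $\mathcal L$. ∎

## 5. LOWER BOUNDS

In the following theorems, $k_0$ and $\eta>0$ are suitable absolute constants.

**THEOREM 5.1.** *For every fixed $n\ge4$, (VALID) is EXPTIME-complete, even for forms with at most $k_0$ terms and integral points.*

**THEOREM 5.2.** *For every fixed $n\ge4$, (EXTEND) is EXPTIME-complete, even for sets of at most $k_0$ integral points.*

**THEOREM 5.3.** *For all sufficiently large $d$ there is $P\subseteq\mathbf Z^4\cap[-d,d]^4$ with $|P|\le k_0$ such that $C(P)$ has at least $2^{\eta d}$ facets.*

**THEOREM 5.4.** *For all sufficiently large $d$ there is a non-valid form on at most $k_0$ points of $\mathbf Z^4\cap[-d,d]^4$ with the following property. Every $g\in\mathcal L$ that violates it has at least $\eta d$ linear pieces. If such a $g$ is integer-valued on $\mathbf Z^4$, then $|g|\ge2^{\eta d}$ somewhere in $[-d,d]^4$.*

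Membership in EXPTIME was shown in Theorem 3.3. Repeating the last coordinate of every point of $P$ does not change $C(P)$, so it suffices to prove hardness for $n=4$.

Once Theorem 4.1 is available, we only need suitable shift systems, and these adapt known ideas. The first uses Cook's tableau [3] and the simulation of a computation by linear inequalities [4]; compare the hardness results for periodically specified problems in [8]. The system for Theorem 5.3 uses the reflection technique of [1, 6].

*Proof of Theorem 5.1.* By padding, there is an EXPTIME-complete set $Y$ of positive integers, written in binary, whose membership problem is decidable in time polynomial in the integer $y$ itself. Fix a deterministic one-tape machine that decides whether $y\in Y$ in polynomial time from the unary input $1^y$. On acceptance, the machine returns to its starting cell, erases it, and stays there in the accepting state.

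Consider its tableau with $b=y^{O(1)}$ rows and columns, where $b$ is large enough that the two outer columns on each side remain blank and unvisited. Read the tableau row by row as a sequence $\sigma(0),\sigma(1),\dots$ over a fixed alphabet $\Sigma$. There is a fixed map $F:\Sigma^3\to\Sigma$ such that

$$\sigma(t)=F\bigl(\sigma(t-b-1),\sigma(t-b),\sigma(t-b+1)\bigr)\qquad(t>b).$$

The initial part $\sigma(0),\dots,\sigma(b)$ consists of at most four runs of equal symbols. Let $t^*$ be the position of the starting cell in the last row. Then $y\in Y$ if and only if $\sigma(t^*)$ is a certain symbol $\mathrm{acc}$.

Introduce a sequence $z_\tau$ for each $\tau=(\tau_{-1},\tau_0,\tau_1)\in\Sigma^3$. For each $s\in\Sigma$, impose

$$[s=\mathrm{acc}]\,z_0(t-t^*)+\sum_{(\tau,l):\,\tau_l=s}z_\tau(t+b-l)\ \le\sum_{\tau:\,F(\tau)=s}z_\tau(t)\qquad(b<t\le t^*).\tag{10}$$

On each initial run whose symbol is not $s$, impose the same inequality with right side zero. This shift system has bounded length and is computable in time polynomial in $\log y$. Call a pair $(s,t)$, with $0\le t\le t^*$, *wrong* if $s\ne\sigma(t)$.

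Suppose $y\in Y$. Put $z_0(0)=3^{-t^*}$. For $b<t\le t^*$, put $z_\tau(t)=3^{-t}$ if $\tau$ is the actual triple that determines $\sigma(t)$. Let all other entries be zero. The left side of (10) vanishes at every wrong pair. At the other constrained pairs it is at most $3^{-t}$, which is the right side. Thus we have a solution with $z_0(0)>0$.

Suppose $y\notin Y$, and let $z$ be an $\varepsilon$-solution. Add the inequalities of all wrong pairs. A term $z_\tau(t)$ on the right occurs there once and has $F(\tau)\ne\sigma(t)$. Hence $\tau_l\ne\sigma(t-b+l)$ for some $l$, and the same term occurs on the left for the wrong pair $(\tau_l,t-b+l)$. The pair $(\mathrm{acc},t^*)$ is also wrong. After cancellation,

$$z_0(0)\le|\Sigma|(t^*+1)\varepsilon.\tag{11}$$

By Theorem 4.1 (i) and (ii), the form

$$\kappa|\Sigma|(t^*+1)\,S(g)-z_0^g(0)$$

is valid if and only if $y\notin Y$. Since EXPTIME is closed under complement, the theorem follows. ∎

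*Proof of Theorem 5.2.* In the preceding system, replace $z_0(t-t^*)$ by $\zeta(t)$ for a new sequence $\zeta$, and add

$$z_0(0)\le\zeta(2t^*),\qquad \zeta(t+1)\le3\zeta(t)\quad(t^*\le t<2t^*).$$

If $y\in Y$, take the same $z_\tau$ as before. Put $z_0(0)=1$, and let $\zeta(t)=3^{t-2t^*}$ on $[t^*,2t^*]$ and $\zeta(t)=0$ elsewhere. This is a solution with all entries at most $1$.

Conversely, every solution with $z_0(0)=1$ has $\zeta(t^*)>0$. The argument for (11), with $\varepsilon=0$, then shows that $y\in Y$.

Compute $P$ and $c$ by Theorem 4.1 (iii), and evaluate the forms $S$ and $z_0^g(0)$ on $c$. If their values are not $0$ and $1$, then $y\notin Y$, and we output a fixed negative instance. Otherwise we output $(P,c)$.

If $y\in Y$, then $c\in C(P)$ by Theorem 4.1 (iii). If $c\in C(P)$, then Theorem 4.1 (i) gives a solution with $z_0(0)=1$, so $y\in Y$. ∎

*Proof of Theorem 5.3.* Consider nonnegative sequences $a,b,h,x,y$ with $x(0)=y(0)=h(0)$ and, for $0\le t<w$,

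$$\begin{aligned}h(t+1)&=h(t), & 2x(t+1)+b(t)&=a(t)+h(t),\\ x(t)&=a(t)+b(t), & 4y(t+1)+2b(t)&=y(t)+2a(t)+h(t).\end{aligned}$$

This is a shift system of bounded length and width $w$. If $h(0)=0$, then $h(w)=x(w)=y(w)=0$.

For $h(0)=1$, let $\Pi_t$ be the set of possible pairs $(x(t),y(t))$, so that $\Pi_0=\{(1,1)\}$. One step first replaces $(x,y)$ by $(\xi,y)$, where $\xi=a-b$ is any number in $[-x,x]$. This produces the convex hull of $\Pi_t$ and its mirror image in the vertical axis. The step then applies the affine map

$$(\xi,y)\mapsto\Bigl(\frac{\xi+1}2,\ \frac{y+2\xi+1}4\Bigr),$$

which preserves the parabola $y=\xi^2$. By induction,

$$\Pi_t=\operatorname{conv}\{(\xi,\xi^2)\mid\xi\in2^{1-t}\mathbf Z\cap[0,1]\}\qquad(t\ge1).$$

In particular, nonnegativity of $x$ and $y$ imposes no further restriction.

Let $P$ consist of the points occurring in $S$, $h^g(w)$, $x^g(w)$ and $y^g(w)$. By Theorem 4.1, the last three forms map the face $\{S=0\}$ of $C(P)$ onto the cone over $\Pi_w$. This cone has $2^{w-1}+1$ extreme rays, so $C(P)$ has more than $2^{w-1}$ faces.

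Every face of $C(P)$ is an intersection of at most $|P|$ facets. Hence $C(P)$ has at least $2^{(w-1)/|P|}-1$ facets. Take $w=\lfloor d/\kappa\rfloor$. ∎

*Proof of Theorem 5.4.* Apply Theorem 4.1 to the system $2z_1(t)\le z_1(t+1)$ $(0\le t<w)$, with $w=\lfloor d/\kappa\rfloor$. The system has a solution with $z_1(0)=1$, so the form $2\kappa S(g)-z_1^g(0)$ is not valid.

Let $g$ violate this form, and put $\varepsilon=\kappa S(g)$, so that $0\le\varepsilon<z_1^g(0)/2$. By Theorem 4.1 (i),

$$z_1^g(t+1)-\varepsilon\ge2\,(z_1^g(t)-\varepsilon).$$

Hence $z_1^g(t)\ge2^{t-1}z_1^g(0)>0$ for $0\le t\le w$.

These numbers are second differences of $g$ at consecutive lattice points of a line. A breakpoint contributes to at most two of them, so $g$ has more than $w/2$ linear pieces. If $g$ is integer-valued on $\mathbf Z^4$, then $z_1^g(0)\ge1$. One of the three values occurring in $z_1^g(w)$ then has absolute value at least $2^{w-3}$. ∎

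**REMARK 5.5.** All points used above are integral. By Lemma 3.2, Theorems 5.1–5.3 hold equally for discrete L-convex functions. The functions constructed in Section 4 have $r=0$, and the operations in Lemma 3.2 preserve $r$. The lower bounds therefore also hold for L$^\natural$-convex functions of three variables, which are the restrictions of such functions to $p_0=0$ [10, Section 4.3.4]. ∎

**REMARK 5.6.** For $n=2$, an L-convex function is a convex function of $p_1-p_0$ plus a linear function, so both problems are solvable in polynomial time. Our construction needs two coordinates for addition, one for the detours (6), and one for the parameter $t$. It does not apply to $n=3$, and we do not determine the complexity in that case. ∎
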